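# The price of the Lipschitz-like condition: sharp lower bounds for NoLips with data-independent kernels on large-scale Poisson problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The NoLips algorithm of Bauschke, Bolte and Teboulle applies to Poisson inverse problems because Burg's entropy satisfies their Lipschitz-like condition for all data. We ask whether another kernel could do better. We consider problems with $n$ unknowns, unit column sums and unit total count. The method may use any Legendre kernel on the orthant that satisfies the condition for all these problems, any positive starting point in the simplex, and any step-sizes up to $1/L$, all chosen before the data are seen. We prove that a small accuracy $\varepsilon$ then requires $\Omega(n/\varepsilon)$ iterations, and $\Omega((n/\varepsilon)\log(1/\varepsilon))$ iterations when $\log n\ge C\log^2(1/\varepsilon)$. Burg's entropy attains the latter bound, so in this regime it is optimal among such kernels up to an absolute constant. The condition itself causes this cost. With the Boltzmann–Shannon entropy, which violates it, the same recursion reaches accuracy $\varepsilon$ in $O(\varepsilon^{-2}\log^2 n)$ predetermined steps.

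*Key words:* NoLips, relative smoothness, Bregman distance, lower complexity bounds, Burg's entropy, Poisson linear inverse problems

*MSC subject classification:* 90C25, 90C60, 65K05

## 1. Introduction

Bauschke, Bolte and Teboulle [2] showed that a Bregman gradient method, called NoLips, minimizes a convex function $g$ as soon as the user supplies a Legendre kernel $h$ and a constant $L$ such that

$$\text{(LC)}\qquad Lh-g\ \text{ is convex.}$$

The same condition appears in [3, 9]. The main application in [2] is the Poisson linear inverse problem, for which (LC) holds with Burg's entropy and $L$ equal to the total count, whatever the matrix. For normalized data in dimension $n$, the analysis of [2] yields an error $O((n/N)\log(N/n))$ after $N\ge 2n$ iterations.

This is much weaker than the bound $(\log n)/N$ known for the EM algorithm [12, 13]. It is tempting to blame Burg's entropy, which assigns a full barrier to each coordinate. Since (LC) leaves the kernel free, one may hope that a better kernel, perhaps nonseparable and tuned to $N$, removes the factor $n$ or at least the logarithm.

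The lower bounds we know of do not address this choice. Dragomir, Taylor, d'Aspremont and Bolte [5] prove that the rate $1/N$ is optimal for Bregman first-order methods, using a kernel built together with the objective. Aguirre and Ostrovskii [1] prove a $1/N$ lower bound for one fixed kernel, the entropy on the simplex. Closest to our work, De Marchi, Malitsky and Taylor [4] establish the rate $(\log N)/N$ for mirror descent with logarithmic barriers. They show that it is tight for their proximal variant by constructing an objective and a barrier for each $N$. Our question reverses the quantifiers: the method chooses the kernel, and the hard objective must be a Poisson likelihood. Unlike [1, 5], we consider only the NoLips recursion.

**Contribution and Outline** Section 2 defines the admissible methods. These use a data-independent kernel satisfying (LC), a starting point in the simplex, and predetermined steps of size at most $1/L$.

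- Section 3 shows that every admissible method has worst-case error $\Omega(\min\{1,n/N\})$.
- Section 4 contains the main result. For $2n\le N\le n\exp(c\sqrt{\log n})$, every admissible method has worst-case error $\Omega((n/N)\log(N/n))$, which matches Burg's entropy. For permutation-invariant kernels started at the barycenter, this holds up to $N=n^2$.
- Section 5 shows that the dependence on $n$ becomes polylogarithmic once (LC) is abandoned.

**Notation** We write $\mathbf 1$ for the all-ones vector, $\mathbf 1_Z$ for the indicator vector of $Z$, $e_j$ for the coordinate vectors, and $\tau(x)=\langle\mathbf 1,x\rangle$. The Bregman distance of $h$ is $D_h$. The constants $c,C$ and those in $O(\cdot)$ and $\Omega(\cdot)$ are positive and absolute. The function $\varphi(t)=t-1-\log t$ satisfies

$$\varphi(t)\ge \tfrac t2-1,\qquad \varphi(t)\ge\tfrac18\min\{(t-1)^2,1\}\qquad(t>0).\tag{1}$$

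Also, $\varphi(t)\le t$ for $t\ge 1/e$, and $\varphi(t)\le2(t-1)^2$ for $t\ge1/2$.

## 2. Choosing a Kernel for Poisson Problems

### 2.1. The Problems

Let $n\ge8$. The class $\mathcal P_n$ consists of the Kullback–Leibler objectives of [2, §5.2],

$$g(x)=\sum_i b_i\,\varphi\Big(\frac{\langle a_i,x\rangle}{b_i}\Big),\qquad x\in\mathbb R^n_+,$$

with finitely many rows $a_i\in\mathbb R^n_+\setminus\{0\}$ and counts $b_i>0$, normalized by

$$\sum_i a_i=\mathbf 1,\qquad \sum_i b_i=1 .$$

Rescaling the variables and the objective always achieves this normalization. We have $g\ge0$, and minimizing along rays shows that all minimizers lie in the unit simplex.

Our examples have a distinguished row $a_0$ with $b_0\ge1/2$. With $\rho(x)=b_0/\langle a_0,x\rangle$,

$$\nabla g(x)=(1-\rho(x))\mathbf 1+\sum_{i\ne0}\Big(\rho(x)-\frac{b_i}{\langle a_i,x\rangle}\Big)a_i.\tag{2}$$

Jensen's inequality gives $\varphi(\tau(x))\le g(x)$, and clearly $b_0\varphi(1/\rho(x))\le g(x)$. Hence, by (1), whenever $g(x)$ is below a small absolute constant,

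$$|\tau(x)-1|+|\rho(x)-1|=O\big(\sqrt{g(x)}\big).\tag{3}$$

### 2.2. Admissible Methods and Blanket Assumptions

We absorb $L$ into $h$. A method with horizon $N$ is *admissible* if it satisfies the following.

**Assumption A**

(i) $h$ is of Legendre type with $\operatorname{int}\operatorname{dom}h=\mathbb R^n_{++}$.

(ii) $h-g$ is convex on $\mathbb R^n_{++}$ for every $g\in\mathcal P_n$.

(iii) $x^0\in\mathbb R^n_{++}$, $\tau(x^0)=1$, and $\lambda_1,\dots,\lambda_N\in(0,1]$.

The kernel, starting point and steps may depend on $n$ and $N$, but not on $g$. The iterates are given by

$$\textbf{(NoLips)}\qquad\nabla h(x^k)=\nabla h(x^{k-1})-\lambda_k\nabla g(x^{k-1}),\qquad k=1,\dots,N.$$

Put $\sigma_k=\lambda_1+\dots+\lambda_k$ and

$$\sigma=\sigma_N,\qquad\kappa=\frac\sigma n,\qquad y(x)=\nabla h(x)-\nabla h(x^0),\qquad E=\sup_{g\in\mathcal P_n}\big(g(x^N)-\min g\big).$$

Assumption A is in force until the end of Section 4.

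**Example 1.** Burg's entropy $-\sum_j\log x_j$ is admissible [2, Lemma 7], and so is its sum with any differentiable convex function on $\mathbb R^n$. Every standard self-concordant barrier of the orthant is admissible too. Indeed, its Dikin ellipsoids lie in the orthant [10], which gives $\nabla^2h(x)\succeq aa^{\mathsf T}/\langle a,x\rangle^2$ for all nonzero $a\ge0$.

**Lemma 1 (Basic properties).** *Let $g\in\mathcal P_n$ and $u,x\in\mathbb R^n_{++}$.*

(i) *$D_h(u,x)\ge\varphi(u_j/x_j)$ for every $j$.*

(ii) *The iterates are well defined and depend continuously on the rows and counts.*

(iii) *The values $g(x^k)$ are nonincreasing, and*

$$D_h(u,x^k)+\sigma_k\big(g(x^k)-g(u)\big)\le D_h(u,x^0).\tag{4}$$

*Proof.* By A(ii), $D_g\le D_h$. For the identity matrix, $D_g(u,x)=\sum_ib_i\varphi(u_i/x_i)$. Letting $b\to e_j$ gives (i).

For $\lambda\le1$, the function $g(x)+\langle\nabla g(x),\cdot-x\rangle+D_h(\cdot,x)/\lambda$ majorizes the coercive function $g$. By (i) it tends to $+\infty$ at the boundary. It therefore has a positive minimizer, which solves the NoLips equation. Continuity follows because $\nabla h$ is a homeomorphism onto its image [11, Theorem 26.5].

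Finally, [2, Lemma 5] gives, for $\lambda_k\le1$,

$$\lambda_k\big(g(x^k)-g(u)\big)\le D_h(u,x^{k-1})-D_h(u,x^k).$$

Taking $u=x^{k-1}$ gives monotonicity, and summing gives (4). ■

**Remark 1.** In [2] the steps are smaller than $1+\alpha(h)$, where $\alpha(h)=\inf_{x\neq u}D_h(x,u)/D_h(u,x)$. Here $\alpha(h)=0$, so A(iii) covers all these steps. Indeed, if $\alpha(h)>0$, then $p(t)=D_h(x+td,x)$ satisfies $tp'-p\le p/\alpha(h)$. Thus $p$ cannot blow up at a finite $t$, contrary to Lemma 1(i).

### 2.3. What Burg's Entropy Achieves

The next estimate is a direct consequence of [2]. See [4, 9] for bounds of the same kind.

**Proposition 1.** *For Burg's entropy and $x^0=\mathbf 1/n$,*

$$E\le\frac{1+\log(1+\kappa)}{\kappa}.$$

*Proof.* Since $\nabla g\le\mathbf 1$, we have $1/x^N_j\le n+\sigma$. By (4),

$$\sigma\big(g(x^N)-g(u)\big)\le\sum_j\Big(\frac{u_j}{x^0_j}-\frac{u_j}{x_j^N}+\log\frac{x^0_j}{x^N_j}\Big)\le n\tau(u)+n\log(1+\kappa).$$

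Let $u$ tend to a minimizer. ■

## 3. The Dimension Factor

A kernel with a small worst-case error must make neighborhoods of the vertices cheap to reach. To quantify this, let $g_{j,\theta}\in\mathcal P_n$ be the two-row problem

$$a_1=\theta(e_j+\mathbf 1),\quad b_1=2\theta,\qquad a_0=\mathbf 1-a_1,\quad b_0=1-2\theta .$$

It vanishes at $e_j$.

**Lemma 2 (Probing the vertices).** *There are absolute constants $\theta_0\in(0,1/4)$ and $C_0$ with the following property. For $0<\theta\le\theta_0$, the last iterate $u$ of the method on $g_{j,\theta}$ satisfies*

$$D_h(u,x^0)\le C_0\sigma\theta,\qquad(\tau(u)-1)^2+\theta\|u-e_j\|_1^2\le C_0\,g_{j,\theta}(u)\le C_0E .$$

*Proof.* Write $g=g_{j,\theta}$. At $x^0$ we have $\langle a_1,x^0\rangle/b_1\in[1/2,1]$ and $\langle a_0,x^0\rangle/b_0=1+O(\theta)$. Hence $g(x^k)\le g(x^0)=O(\theta)$.

By (3), $\tau$ and $\rho$ equal $1+O(\sqrt\theta)$ at all iterates. In particular $b_1/\langle a_1,x^k\rangle=O(1)$. Formula (2) now gives

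$$\langle\nabla g(x^k),x^0-u\rangle=(1-\rho(x^k))(1-\tau(u))+O(\theta)=O(\theta).$$

Therefore $D_h(u,x^0)\le\langle y(u),u-x^0\rangle=O(\sigma\theta)$.

Next, (3) gives $(\tau(u)-1)^2=O(g(u))$. Applying (1) to the row $a_1$ gives $\theta(u_j+\tau(u)-2)^2=O(g(u))$. It remains to note that

$$\|u-e_j\|_1\le3|\tau(u)-1|+2|u_j+\tau(u)-2|.\qquad\blacksquare$$

**Theorem 1 (Linear dependence on the dimension).** *Every admissible method satisfies $E\ge c\min\{1,1/\kappa\}$.*

*Proof.* Choose $j$ with $x^0_j\le1/n$, and let $\theta=\min\{\theta_0,1/(16C_0\kappa)\}$. By (1) and Lemmas 1(i) and 2,

$$\tfrac12nu_j-1\le D_h(u,x^0)\le n/16.$$

Hence $u_j\le3/8$, so $\|u-e_j\|_1\ge1/2$. Lemma 2 gives $E\ge g_{j,\theta}(u)\ge\theta/(4C_0)$. ■

**Remark 2 (Kernels that see the data).** Some restriction on the kernel is necessary. If $h$ is $g$ plus a tiny multiple of Burg's entropy, one step nearly solves the problem.

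For *separable* kernels on the orthant and $x^0=\mathbf 1/n$, however, Theorem 1 holds even if $h$ is chosen after seeing $g$ and satisfies (LC) for that $g$ alone. The hard instance $g_{1,\theta}$ does not depend on $h$, and its matrix is positive. Suppose $\sum_jh_j(x_j)-g_{1,\theta}(x)$ is convex. Letting all coordinates but one tend to zero shows that each $h_j+\log$ is convex. So $h$ minus Burg's entropy is convex, $h$ is admissible, and the proof applies.

## 4. The Logarithmic Factor

We first describe the mechanism informally. Let $Z$ be a set of about $n/4$ coordinates. Because of (LC), reducing its mass to $\mu$ requires a dual displacement of order $n/\mu$. We force this reduction at $R$ geometrically decreasing levels $\mu_l$.

The row responsible for level $l$ also pushes down two coordinates $p_l$ and $q_l$. A second row, with a very small count, cancels the push on $p_l$. When $Z$ has emptied, a mass of order $\mu_l$ therefore goes to $p_l$, although it belongs on $q_l$. These mistakes cost about $n/\sigma$ per level on average.

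The difficulty is that a general kernel couples the coordinates arbitrarily, so the trajectory cannot be computed. We deal with this by a random choice of coordinates and a fixed-point choice of the data.

### 4.1. Parameters and Choice of Coordinates

**Assumption B** We have $\kappa\ge2$, and one of the following holds:

(a) $\log n\ge C_1\log^2\kappa$, where $C_1$ is a sufficiently large absolute constant;

(b) $h$ is invariant under permutations of the coordinates and $x^0=\mathbf 1/n$.

Define

$$R=\Big\lfloor\tfrac1{13}\log_2\min\{\kappa,n/4\}\Big\rfloor,\qquad Q=2^R,\qquad s=\frac{Q^{12}}\kappa,\qquad\eta=Q^{-13},$$

and, for $l=1,\dots,R$,

$$s_l=2^{-l}s,\qquad\mu_l=2^{-l}Q^{-9},\qquad\beta_l=5\eta s_l .$$

These choices give

$$s\le\frac1Q,\qquad\sigma s=Q^{12}n,\qquad\sigma s_l\mu_l\ge Qn,\qquad\sigma\sum_l\beta_l\le\frac{5n}Q .\tag{5}$$

In Lemmas 3–7 we suppose that Assumption B holds, that $R$ exceeds a sufficiently large absolute constant $R_0$, and that

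$$\sigma E\le Rn.\tag{6}$$

Fix a set $Z$ of $\lceil n/4\rceil$ coordinates.

**Lemma 3 (Coordinates that stay small when pushed down).** *There is a set $S$ of $2R$ coordinates outside $Z$ with the following property. Suppose that $x\in\mathbb R^n_{++}$, $\tau(x)\le2$, and*

$$y(x)=\omega\mathbf 1+\zeta\mathbf 1_Z+\sum_{j\in S}\gamma_je_j\tag{7}$$

*with all coefficients in $[-\sigma,\sigma]$. Then $x_j\le\eta$ for every $j\in S$ with $\gamma_j\le-n$.*

*Proof.* In case (b), any $S$ works. Monotonicity of $\nabla h$, applied to $x$ and a transposition of $x$, gives $(y_i(x)-y_j(x))(x_i-x_j)\ge0$. If $\gamma_j<0$, then $x_j\le x_i$ for all $i\notin Z\cup S$. There are at least $n/2$ such indices, so $x_j\le4/n\le\eta$.

In case (a), define

$$\Psi(y)=\max\{\langle y,v\rangle-D_h(v,x^0):\ v\in\mathbb R^n_{++},\ \tau(v)\le2\},$$

and let $v(y)$ be the maximizer. The function $\Psi$ is convex and $2$-Lipschitz for $\|\cdot\|_\infty$, and $v(y)\in\partial\Psi(y)$. Moreover $v(y(x))=x$ when $\tau(x)\le2$.

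Take $2R$ disjoint pools of $\lceil n/(4R)\rceil$ coordinates outside $Z$. Form $S$ by drawing one coordinate from each pool, uniformly and independently. Let $\Gamma$ be the set of multiples of $\delta=\eta n/16$ in $[-\sigma,\sigma]$. Since $1/\eta\le\kappa$, we have $|\Gamma|\le33\kappa^2$.

Fix a pool and condition on the draws from the other pools. Consider the vectors $\bar y$ of the form (7) whose coefficients lie in $\Gamma$, with coefficient zero for this pool. There are at most $(33\kappa^2)^{2R+1}$ of them, and they do not depend on the coordinate $j$ drawn from this pool. Each $v(\bar y)$ has at most $4/\eta\le4\kappa$ entries larger than $\eta/2$.

The probability that $v_j(\bar y)>\eta/2$ for some pool and some such $\bar y$ is thus at most

$$2R\,(33\kappa^2)^{2R+1}\cdot4\kappa\cdot\frac{4R}n=\frac{\exp(O(\log^2\kappa))}n<1 .$$

Fix an outcome $S$ for which this event does not occur.

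Let $x$ and $j$ be as in the statement, and put $y'=y(x)-\gamma_je_j$. Rounding its coefficients gives one of the vectors $\bar y$ associated with the pool of $j$, with $\|y'-\bar y\|_\infty\le2\delta$. The convex function $t\mapsto\Psi(y'+te_j)$ has the subgradient $x_j$ at $t=\gamma_j\le-n$. Hence

$$
\begin{aligned}
nx_j&\le\Psi(y')-\Psi(y'-ne_j)\\
&\le\Psi(\bar y)-\Psi(\bar y-ne_j)+8\delta\\
&\le nv_j(\bar y)+8\delta\ \le\ \eta n.\qquad\blacksquare
\end{aligned}
$$

Label the elements of $S$ as $p_1,q_1,\dots,p_R,q_R$. Fix a coordinate $o\notin Z\cup S$.

### 4.2. A Family of Hard Problems

Define the linear forms

$$z_l(x)=\sum_{j\in Z}x_j+x_{p_l}+x_{q_l}+\mu_l\tau(x),\qquad w_l(x)=x_{p_l}+\eta\,\tau(x).$$

For $\xi\in\Xi:=\prod_l[\beta_l,s_l]$, take two rows for each $l$:

- the row $s_lz_l$, with count $2s_l\mu_l$;
- the row $\xi_lw_l$, with count $\beta_l$.

Add the row $a_0$ and the count $b_0$ that complete the normalization. Both $b_0$ and the entries of $a_0$ equal $1-O(s)$. We obtain the following element of $\mathcal P_n$:

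$$g_\xi=b_0\varphi(1/\rho)+\sum_l2s_l\mu_l\,\varphi\Big(\frac{z_l}{2\mu_l}\Big)+\sum_l\beta_l\,\varphi\Big(\frac{\xi_lw_l}{\beta_l}\Big).\tag{8}$$

From now on $x^k$ denotes the iterates on $g_\xi$. All estimates are uniform in $\xi\in\Xi$.

**Lemma 4 (Function values).**

(i) *If $u\ge0$, $|\tau(u)-1|\le1/20$ and $\chi=\sum_{j\in Z\cup S}u_j$, then*

$$g_\xi(u)=O\big((\tau(u)-1)^2+s\chi+sQ^{-9}\big).$$

(ii) *At all iterates, $\tau$ and $\rho$ equal $1+O(\sqrt s)$. In particular they lie in $[0.95,1.05]$.*

(iii) *$\sigma\min g_\xi\le n$.*

*Proof.* (i) Since $z_l/(2\mu_l)\ge1/e$, the $l$-th term of the first sum in (8) is at most $s_lz_l\le s_l(\chi+2\mu_l)$. Since $\xi_lw_l/\beta_l\ge\eta/2$, the $l$-th term of the second sum is at most $s_l(\chi+2\eta)+\beta_l\log(2/\eta)$. Finally,

$$|\langle a_0,u\rangle-b_0|\le|\tau(u)-1|+O(s\chi+sQ^{-9}),$$

and the first term of (8) is at most a constant times the square of this quantity.

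(ii) By (i), $g_\xi(x^k)\le g_\xi(x^0)=O(s)$. Apply (3).

(iii) At $u=\sum_l\mu_le_{q_l}+(1-\sum_l\mu_l)e_o$, we have $z_l=2\mu_l$, $\xi_lw_l/\beta_l\in[\eta,1/5]$ and $|\langle a_0,u\rangle-b_0|\le\sum_l\beta_l$. Thus $g_\xi(u)=O(R\sum_l\beta_l)$. By (5), $\sigma g_\xi(u)=O(nR/Q)$, which is at most $n$. ■

### 4.3. The Dual Trajectory

Define

$$F_l^k=\sum_{t<k}\lambda_{t+1}s_l\Big(\rho(x^t)-\frac{2\mu_l}{z_l(x^t)}\Big),\qquad W_l^k=\sum_{t<k}\frac{\lambda_{t+1}\beta_l}{w_l(x^t)},\qquad T^k=\sum_{t<k}\lambda_{t+1}\rho(x^t).$$

By (2), $y(x^k)=\omega^k\mathbf 1+\hat y^k$ for a scalar $\omega^k$, where $\hat y^k$ vanishes outside $Z\cup S$ and

$$\hat y^k_j=-\sum_lF_l^k\quad(j\in Z),\qquad\hat y^k_{q_l}=-F^k_l,\qquad\hat y^k_{p_l}=W^k_l-F^k_l-\xi_lT^k.\tag{9}$$

Lemma 4(ii), together with $z_l\ge\mu_l\tau$ and $w_l\ge\eta\tau$, gives

$$-2s_l\sigma_k\le F_l^k\le1.05\,s_l\sigma_k,\qquad0\le W_l^k\le6s_l\sigma_k,\qquad T^k\le1.05\,\sigma_k.\tag{10}$$

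The coefficient of $\mathbf 1$ in $\nabla g_\xi(x^t)$ is $1-\rho(x^t)+O(s)$. Consequently,

$$|\omega^k|=O(\sigma\sqrt s),\qquad\|\hat y^k\|_\infty=O(\sigma s).\tag{11}$$

In particular, Lemma 3 applies at every iterate.

For Burg's entropy, $1/x_j$ is an affine function of the $j$-th dual coordinate. The next lemma recovers a one-sided version of this relation for a general kernel.

**Lemma 5 (A Burg-type inequality).** *There is a number $B$ with $n\le B=O(\sqrt R\,Q^8n)$ such that*

$$\frac1{4x_j^k}\le B-\hat y^k_j\qquad\text{for all }j\text{ and }0\le k\le N .$$

*Proof.* Apply Lemma 2 with $\theta=Q^8/\kappa\le\theta_0$. By (6), for each $j$ we obtain a point $u^j$ with

$$D_h(u^j,x^0)=O(Q^8n),\qquad\|u^j-e_j\|_1=O(\sqrt R\,Q^{-4}),\qquad(\tau(u^j)-1)^2=O(Rn/\sigma).$$

By (4), (5), Lemma 4(i) and $g_\xi\ge0$,

$$D_h(u^o,x^k)\le D_h(u^o,x^0)+\sigma g_\xi(u^o)=O(\sqrt R\,Q^8n).$$

The definition of $D_h$ gives the identity

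$$D_h(u^j,x^k)=D_h(u^o,x^k)+D_h(u^j,x^0)-D_h(u^o,x^0)+\langle y(x^k),u^o-u^j\rangle .$$

We split the last term into two parts. By (11), (5) and $\hat y^k_o=0$,

$$
\begin{aligned}
\omega^k\big(\tau(u^o)-\tau(u^j)\big)&=O\big(\sqrt{\sigma sRn}\big)=O(\sqrt R\,Q^6n),\\
\langle\hat y^k,u^o-u^j\rangle&=-\hat y_j^k+O(\sqrt R\,Q^8n).
\end{aligned}
$$

Thus $D_h(u^j,x^k)\le-\hat y^k_j+O(\sqrt R\,Q^8n)$. On the other hand, $u^j_j\ge1/2$, so Lemma 1(i) and (1) give $D_h(u^j,x^k)\ge1/(4x^k_j)-1$. ■

Let $P_l=\max_{0\le k\le N}F_l^k$. Note that $P_l\ge0$.

**Lemma 6 (Total push over the levels).** *We have*

$$\sum_{l<R}\mu_lP_l\ge\frac{(R-1)n}{1024}.$$

*Proof.* We claim that, for each $r\le R$,

$$\sum_{l\le r}P_l\ge\frac n{512\mu_r}.\tag{12}$$

Suppose not. We show by induction that $F_r^k\ge0.4\,s_r\sigma_k$ for all $k\le N$. This is clear for $k=0$. If it holds at some $k<N$, then (10) gives

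$$\sum_{l>r}F_l^k\le1.05\,s_r\sigma_k\le3P_r,\qquad\text{so}\qquad\sum_lF^k_l\le\frac n{128\mu_r}.$$

Also $B\le n/(128\mu_r)$, because $1/\mu_r\ge Q^9$. By Lemma 5 and (9), $x_j^k\ge16\mu_r/n$ for all $j\in Z$, and hence $z_r(x^k)\ge4\mu_r$. Therefore

$$F_r^{k+1}-F_r^k\ge\lambda_{k+1}s_r(0.95-0.5),$$

which completes the induction.

By (5), we now have $P_r\ge0.4\,s_r\sigma\ge0.4\,Qn/\mu_r$. This contradicts the supposed failure of (12).

Multiply (12) by $\mu_r$, sum over $r<R$, and use $\sum_{r\ge l}\mu_r\le2\mu_l$. ■

**Lemma 7 (The push is recorded).** *For every $l$, $W_l^N\ge P_l-2n$.*

*Proof.* By (9) and Lemma 4(ii),

$$\hat y^{k+1}_{p_l}-\hat y^k_{p_l}\ge\lambda_{k+1}\Big(\frac{\beta_l}{w_l(x^k)}-2.1\,s_l\Big).$$

The right side is always at least $-1$. If $\hat y^k_{p_l}\le-n$, Lemma 3 gives $w_l(x^k)\le2.05\,\eta$, and the right side is positive. Since $\hat y^0=0$, it follows that $\hat y^k_{p_l}\ge-n-1$ for all $k$.

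As $W^k_l$ is nondecreasing in $k$, (9) yields $W_l^N\ge W_l^k\ge F_l^k-2n$ for all $k$. ■

### 4.4. The Lower Bound

**Theorem 2 (The logarithm cannot be removed).** *Under Assumptions A and B,*

$$E\ge c\,\frac{\log\min\{\kappa,n\}}{\kappa}.$$

*In case* (a), *the minimum equals $\kappa$.*

*Proof.* We have $\log\min\{\kappa,n\}=O(R+1)$. If $R\le R_0$, the result follows from Theorem 1. If (6) fails, then $E>R/\kappa$. We may therefore use Lemmas 3–7.

*Choice of the data.* By (10) and Lemma 1(ii), the map

$$\xi\longmapsto\Big(\max\Big\{\beta_l,\ \frac{W_l^N}{6\sigma}\Big\}\Big)_{l=1}^R$$

is continuous from $\Xi$ to itself. By Brouwer's theorem it has a fixed point $\xi$. For this $\xi$, write $x=x^N$ and $W_l=W_l^N$. By (5) and (10),

$$\sigma\xi_l\ge W_l/6,\qquad\xi_lT^N\le W_l/2+n.\tag{13}$$

*Each pair carries mass.* By Lemma 4(iii) and (6),

$$\sigma g_\xi(x)\le\sigma E+n\le(R+1)n.\tag{14}$$

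With (5) and (8), this gives $\varphi(z_l(x)/(2\mu_l))\le R/Q$. Hence $z_l(x)\in[1.9\mu_l,2.1\mu_l]$, and so

$$0.85\,\mu_l\le\sum_{j\in Z}x_j+x_{p_l}+x_{q_l}\le1.15\,\mu_l .$$

The case $l=R$ bounds the mass of $Z$ by $1.15\mu_R$. Therefore

$$x_{p_l}+x_{q_l}\ge\mu_l/4\qquad(l<R).\tag{15}$$

*The mass is on the wrong coordinate.* Lemma 5 gives $\hat y^N_{p_l}\le B$. By (9) and (13),

$$F_l^N\ge W_l/2-n-B.$$

Suppose that $l<R$ and $W_l\ge2B+4n$. Then $\hat y^N_{q_l}\le-n$, so Lemma 3 gives $x_{q_l}\le\eta$. Since $\mu_l\ge Q^{-10}$, (15) gives $x_{p_l}\ge\mu_l/5$. By (13), $\sigma\xi_lx_{p_l}\ge\mu_lW_l/30$.

It follows that, for every $l<R$,

$$\sigma\xi_lx_{p_l}\ge\frac{\mu_l(W_l-2B-4n)}{30}\ge\frac{\mu_l(P_l-8B)}{30}.$$

The first inequality is trivial when $W_l<2B+4n$, and the second uses Lemma 7.

*Conclusion.* By (1), the $l$-th term of the last sum in (8) is at least $\xi_lx_{p_l}/2-\beta_l$. We have $B\sum_l\mu_l=O(n)$ and $\sigma\sum_l\beta_l=O(n)$. Using (14) and Lemma 6,

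$$\sigma E+n\ge\sigma g_\xi(x)\ge\frac1{60}\sum_{l<R}\mu_lP_l-O(n)\ge\frac{(R-1)n}{61440}-O(n).$$

Since $R>R_0$, we conclude that $\sigma E\ge cRn$. ■

The function $(\log\kappa)/\kappa$ is nonincreasing on $[2,\infty)$ up to a constant factor, and $\kappa\le N/n$. Theorems 1 and 2 therefore give the bounds in terms of $N$ stated in the introduction. In terms of accuracy they read as follows.

**Corollary 1 (Complexity with the best kernel).** *Let $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a small absolute constant.*

(i) *Every admissible method with $E\le\varepsilon$ has $N\ge cn/\varepsilon$.*

(ii) *If $\log n\ge C\log^2(1/\varepsilon)$, every such method has*

$$N\ge c\,\frac n\varepsilon\log\frac1\varepsilon .$$

*For permutation-invariant kernels with $x^0=\mathbf 1/n$, the condition $n\ge1/\varepsilon$ suffices.*

(iii) *Burg's entropy with $x^0=\mathbf 1/n$ and $\lambda_k=1/2$ achieves $E\le\varepsilon$ with $N=O((n/\varepsilon)\log(1/\varepsilon))$.*

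*Proof.* Recall that $N\ge n\kappa$. Theorem 1 gives $\kappa\ge c/\varepsilon\ge2$, which proves (i).

If $\kappa\ge\varepsilon^{-2}$, (ii) is immediate. Otherwise Assumption B holds, and Theorem 2 gives $\kappa\varepsilon\ge c\log\min\{\kappa,n\}=\Omega(\log(1/\varepsilon))$.

Item (iii) follows from Proposition 1. ■

## 5. The Same Recursion without the Lipschitz-like Condition

We now show that the factor $n$ is due to A(ii). Let $h(x)=\sum_jx_j\log x_j$. Already for the identity matrix, $Lh-g$ is nonconvex for every $L$. With this kernel the recursion becomes

$$x_j^{k+1}=x_j^k\exp\big(\lambda_{k+1}(c_j(x^k)-1)\big),\qquad c_j(x)=\sum_i\frac{b_ia_{ij}}{\langle a_i,x\rangle}.$$

This is an unnormalized exponentiated gradient method. For the normalized version, the bounds of [6] depend on the matrix entries or polynomially on $n$, and [7] proves convergence with a line search. The proof below uses the Jensen inequality behind EM [12]. It also uses the slow growth of $c_j$ under multiplicative updates, an idea familiar from positive linear programming [8].

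**Proposition 2 (Polylogarithmic complexity).** *Let $x^0=\mathbf 1/n$ and*

$$\lambda_1=\frac1{2n},\qquad\lambda_{k+1}=\frac{\min\{\sigma_k,1\}}{6(\log n+\sigma_k)}\quad(k\ge1).$$

*For every $g\in\mathcal P_n$ and $\varepsilon\in(0,1]$, we have $g(x^N)-\min g\le\varepsilon$ whenever $N\ge C\varepsilon^{-2}\log^2n$.*

*Proof.* All steps are at most $1/2$, and $x_jc_j(x)\le1$ for all positive $x$. We first show that

$$\lambda_{k+1}c_j(x^k)\le1/2.\tag{16}$$

This is clear if $k=0$ or $c_j(x^k)\le1$, so assume otherwise. For $t<k$ we have $x^k\ge e^{-(\sigma_k-\sigma_t)}x^t$, and hence $c_j(x^t)\ge e^{-(\sigma_k-\sigma_t)}c_j(x^k)$. Comparison with an integral gives

$$\sum_{t<k}\lambda_{t+1}e^{-(\sigma_k-\sigma_t)}\ge e^{-1/2}(1-e^{-\sigma_k})\ge\tfrac13\min\{\sigma_k,1\}.$$

Since $x^k_j\le1/c_j(x^k)\le1$,

$$0\ge\log x_j^k\ge-\log n-\sigma_k+\tfrac13\min\{\sigma_k,1\}\,c_j(x^k).$$

This proves (16).

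Put $r_j=x_j^{k+1}/x_j^k\ge1/2$ and $\psi(r)=r\log r-r+1$. Comparing second derivatives shows that $\varphi\le2\psi$ on $[1/2,\infty)$. By Jensen's inequality and (16),

$$
\begin{aligned}
D_g(x^{k+1},x^k)&=\sum_ib_i\varphi\Big(\frac{\langle a_i,x^{k+1}\rangle}{\langle a_i,x^k\rangle}\Big)\le\sum_jx_j^kc_j(x^k)\varphi(r_j)\\
&\le\frac1{\lambda_{k+1}}\sum_jx^k_j\psi(r_j)=\frac{D_h(x^{k+1},x^k)}{\lambda_{k+1}}.
\end{aligned}
$$

Convexity of $g$ and the three-point identity then give, for positive $u$,

$$
\begin{aligned}
\lambda_{k+1}\big(g(x^{k+1})-g(u)\big)&\le\lambda_{k+1}\langle\nabla g(x^k),x^{k+1}-u\rangle+D_h(x^{k+1},x^k)\\
&=D_h(u,x^k)-D_h(u,x^{k+1}).
\end{aligned}
$$

So monotonicity and (4) hold for this method as well. Since $D_h(u,x^0)\le\log n$ on the simplex, $g(x^N)-\min g\le(\log n)/\sigma_N$.

While $\sigma_k\le1$, each step multiplies $\sigma_k$ by at least $1+1/(6(1+\log n))$. Thus $\sigma_k\ge1$ after $O(\log^2n)$ steps. From then on, $(\log n+\sigma_k)^2$ increases by at least $1/3$ per step. Hence $\sigma_k\ge\varepsilon^{-1}\log n$ after $O(\varepsilon^{-2}\log^2n)$ further steps. ■

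For a fixed small accuracy, every admissible method therefore needs $\Omega(n)$ iterations, while $O(\log^2n)$ suffice for a method that satisfies every part of Assumption A except (ii).

## 6. Concluding Remarks

When $\log n\ge C\log^2(1/\varepsilon)$, the kernel and the analysis of [2] are optimal for Poisson problems, up to an absolute constant, among all admissible methods. To remove the factor $n$ or the factor $\log(1/\varepsilon)$, one has to leave that class.

The lower bounds do not cover inertial schemes, line searches, or kernels that change along the iterations. For kernels without permutation symmetry, we have not determined whether the logarithm remains necessary when $1/\varepsilon$ is a fixed power of $n$. For such accuracies, Corollary 1 determines the complexity only up to that logarithm.

## References

[1] J.M. Aguirre and D.M. Ostrovskii, Entropy-smooth convex optimization cannot be accelerated, arXiv:2607.27476, 2026.

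[2] H.H. Bauschke, J. Bolte, and M. Teboulle, A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications, *Mathematics of Operations Research* 42 (2017), 330–348.

[3] B. Birnbaum, N.R. Devanur, and L. Xiao, Distributed algorithms via gradient descent for Fisher markets, *Proceedings of the 12th ACM Conference on Electronic Commerce* (2011), 127–136.

[4] A. De Marchi, Y. Malitsky, and A.B. Taylor, Mirror descent algorithms with logarithmic barriers, arXiv:2608.22834, 2026.

[5] R.-A. Dragomir, A.B. Taylor, A. d'Aspremont, and J. Bolte, Optimal complexity and certification of Bregman first-order methods, *Mathematical Programming* 194 (2022), 41–83.

[6] D.P. Helmbold, R.E. Schapire, Y. Singer, and M.K. Warmuth, On-line portfolio selection using multiplicative updates, *Mathematical Finance* 8 (1998), 325–347.

[7] Y.-H. Li and V. Cevher, Convergence of the exponentiated gradient method with Armijo line search, *Journal of Optimization Theory and Applications* 181 (2019), 588–607.

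[8] M. Luby and N. Nisan, A parallel approximation algorithm for positive linear programming, *Proceedings of the 25th ACM Symposium on Theory of Computing* (1993), 448–457.

[9] H. Lu, R.M. Freund, and Y. Nesterov, Relatively smooth convex optimization by first-order methods, and applications, *SIAM Journal on Optimization* 28 (2018), 333–354.

[10] Y. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, 1994.

[11] R.T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[12] Y. Vardi, L.A. Shepp, and L. Kaufman, A statistical model for positron emission tomography, *Journal of the American Statistical Association* 80 (1985), 8–37.

[13] R. Zhao, Convergence rate analysis of the multiplicative gradient method for PET-type problems, *Operations Research Letters* 51 (2023).
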